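# Linear Recovery of Individual Word Senses from Word Embeddings, with Applications to Sense Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedding of a polysemous word is usually regarded as a weighted average of sense vectors, from which the senses cannot be recovered without further assumptions. Here it is proved that word2vec and GloVe retain much more. We work in a high-dimensional log-linear model of text in which any word may be polysemous. Every near-optimal embedding admits matrices $M_1,M_2,\dots$, shared by the whole vocabulary, such that $M_s$ maps the vector of almost every word to its $s$-th most frequent sense, with vanishing relative error. The senses of different words are independent, so no sparse dictionary is involved. The embedding dimension must exceed that of the senses by a factor that may grow arbitrarily slowly. The same statement is false for the full softmax objective. We also show how to compute the matrices in polynomial time without sense labels.

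## 1 Introduction

*Word embeddings* such as word2vec (Mikolov et al., 2013) and GloVe (Pennington et al., 2014) fit inner products of low-dimensional vectors to co-occurrence counts. The counts of a polysemous word pool all of its senses, and the word receives one vector. The presumed loss of information is called the *meaning conflation deficiency* (Camacho-Collados and Pilehvar, 2018). It is the motivation for methods that learn a vector for each sense (Reisinger and Mooney, 2010; Huang et al., 2012).

Arora et al. (2018) proposed a description of the pooled vector. Suppose *crane* stands for the senses *crane1* (a machine), *crane2* (a bird), and so on, with relative frequencies $\alpha_1>\alpha_2>\cdots$. Their *Linearity Assertion* says that its embedding satisfies
$$e_{crane}\approx\alpha_1v_{crane1}+\alpha_2v_{crane2}+\cdots.\tag{1}$$
An average does not determine its terms. To extract senses, they therefore suppose that all senses lie near a small shared set of discourse atoms, and apply sparse coding. Their derivation of (1) concerns one word, with the other vectors held fixed. It leaves open what the training objectives produce when a whole polysemous vocabulary is trained jointly, and whether the result determines the senses.

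The present paper answers both questions in a model with independent Gaussian sense vectors. For word2vec with negative sampling and for GloVe, every near-optimal embedding satisfies
$$M_1e_{crane}\approx v_{crane1},\qquad M_2e_{crane}\approx v_{crane2},\qquad\dots\tag{2}$$
with matrices that *do not depend on the word*. We call this the *Separation Assertion*. It says that one linear map turns an ordinary word vector into the list of its sense vectors, in order of frequency. The average in (1) is one of many linear images of the embedding.

Section 2 determines the inner products of all near-optimal embeddings. They are governed by a kernel on sense frequencies, which has rank one for the full softmax. Section 3 proves that for word2vec and GloVe this kernel has no null space, and deduces (2). Section 4 gives an algorithm for word sense induction (WSI).

Earlier analyses of these objectives remove the constraint on the dimension (Levy and Goldberg, 2014; Freyaldenhoven, 2026), give each word one latent vector (Arora et al., 2016), or replace the loss by a quartic approximation (Karkada et al., 2025). Davison and Austern (2023) find the limiting inner products of network embeddings for a fixed latent space. Here the latent dimension grows, and the limit differs from the unconstrained optimum. Section 2 borrows from random matrix theory the idea of splitting off the linear part of an inner-product kernel (Cheng and Singer, 2013; Fan and Montanari, 2019). The passage from Taylor coefficients to density in Section 3 follows the proof of the Müntz–Szász theorem (Rudin, 1987) and the theory of universal kernels (Steinwart, 2001).

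## 2 Embeddings of a Polysemous Vocabulary

### 2.1 Model and Objectives

A *profile* is a vector $\alpha_1>\dots>\alpha_k>0$ with sum $1$, listing the relative frequencies of a word's senses. Fix $\sigma>0$ and a distribution $\nu$ on profiles. Call $\nu$ *rich* if, for every $k$, each nonempty open set of profiles of length $k$ has positive probability. An example is a geometric number of senses with sorted Dirichlet frequencies.

Each word $w$ of a finite vocabulary has a prescribed frequency $p_w$. It independently receives a profile $\alpha_w\sim\nu$ and independent sense vectors $v_{w,s}\sim\mathcal N(0,I_d)$.

In the Gaussian walk model of Arora et al. (2018), two tokens co-occur with probability proportional to the exponential of an inner product, times a factor for each token. We impose this law on senses, treating their frequencies as free parameters. Distinct words $w,w'$ then co-occur with frequency $p_wp_{w'}Y_{ww'}$, where
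$$Y_{ww'}=\sum_{s,t}\alpha_{w,s}\alpha_{w',t}\,e^{\sigma G^{ww'}_{st}-\sigma^2/2},\qquad G^{ww'}_{st}=\frac{\langle v_{w,s},v_{w',t}\rangle}{\sqrt d}.$$
With this scaling a typical pointwise mutual information (PMI) has constant size. The corpus is infinite, so $Y$ is observed exactly.

An *embedding* consists of word and context vectors $e_w,f_w\in\mathbb R^D$. Its *scores* are $X_{ww'}=\langle e_w,f_{w'}\rangle$, and its loss is
$$\mathcal L(X)=\sum_{w\ne w'}\mu_w\mu_{w'}\,\ell(X_{ww'},Y_{ww'}),\qquad\ell(x,y)=\int_{\log y}^x\rho(t,y)\,dt,$$
where the weights $\mu_w$ sum to $1$. We consider two families.

* **word2vec** with $\kappa>0$ negative samples from the unigram distribution. Here $\mu=p$ and $\rho=\omega(x)(e^x-y)$, with $\omega(x)=\kappa/(\kappa+e^x)$.
* **GloVe** with uncapped weights $(\text{count})^\gamma$, for $0\le\gamma\le1$. Here $\mu\propto p^\gamma$ and $\rho=y^\gamma(x-\log y)$. The usual exponent is $3/4$, and $\gamma=0$ is least-squares factorization of PMI.

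The shift $\log\kappa$ of word2vec and the biases of GloVe are counted among the $D$ coordinates.

Call a smooth function $F(x,y)$ *moderate* if $F$ and each of its partial derivatives have a bound of the form $Ce^{C|x|}(y+1/y)^C$. This section uses only that $\ell$ is moderate, $\rho(\log y,y)=0$ and $\partial_x\rho>0$.

Let $N=1/\max_w\mu_w$ be the effective vocabulary size. We let $d\to\infty$ with
$$d\ll D\ll\min(d^2,N),\tag{3}$$
where $\ll$ means that the ratio tends to zero. Limits of random quantities, including $o(\cdot)$ and $O(\cdot)$, are in probability.

Write $\langle R,Z\rangle=\sum_{w,w'}\mu_w\mu_{w'}R_{ww'}Z_{ww'}$, and let $\|\cdot\|_1,\|\cdot\|_2$ be the entrywise norms with the same weights. Fix any constant $B>B_0$, with $B_0$ from Lemma 1. An embedding is *near-optimal* if $\|X\|_2\le B$ and its loss is within $o(1)$ of the infimum over such embeddings. Thus the only restriction on training is a bound on the root mean square score.

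### 2.2 The Limiting Inner Products

We first solve a finite-dimensional problem. For a probability vector $\pi$ and independent standard Gaussians $g_i$, put
$$L_i=e^{\sigma g_i-\sigma^2/2},\qquad Y=\sum_i\pi_iL_i.$$
Let $(b(\pi),K(\pi))$ minimize $\mathbb E\,\ell(x,Y)$ over affine functions $x=b+\langle K,g\rangle$. The first-order conditions are
$$\mathbb E\rho(x,Y)=0,\qquad\mathbb E[g_i\rho(x,Y)]=0.\tag{4}$$

**Lemma 1.** *The minimizer exists, is unique, and is continuous in $\pi$ for each fixed length. Moreover $b^2+|K|^2\le B_0^2$ and $|K_i|\le C\pi_i$, with constants independent of $\pi$ and its length.*

*Proof.* Jensen's inequality gives $\mathbb EY^r\le\mathbb EL_1^r$ for every integer $r$. So $\mathbb E\ell(0,Y)\le C$, and $Y$ lies in a fixed compact set $I\subset(0,\infty)$ with probability at least $3/4$. A Gaussian $x$ with $\mathbb Ex^2=R^2$ has $|x|\ge R/10$ with probability at least $1/2$. Hence
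$$\mathbb E\ell(x,Y)\ge\tfrac14\min\{\ell(t,y):|t|\ge R/10,\ y\in I\},$$
which exceeds $C$ once $R$ exceeds a constant $B_0$. Compactness and strict convexity give existence, uniqueness and continuity.

For moderate $F$, Gaussian integration by parts gives
$$\mathbb E[g_iF(x,Y)]=K_i\,\mathbb E\,\partial_xF+\sigma\pi_i\,\mathbb E[L_i\,\partial_yF].\tag{5}$$
Take $F=\rho$. The last expectation is uniformly bounded. Also $\mathbb E\,\partial_x\rho$ is bounded away from zero, since $(x,\log Y)$ lies in a fixed compact set with probability at least $1/2$. So $|K_i|\le C\pi_i$. ∎

For profiles $\alpha,\beta$, let $\alpha\otimes\beta=(\alpha_s\beta_t)_{s,t}$. Write $b(\alpha,\beta)$ and $K(\alpha,\beta)$ for the minimizer at $\pi=\alpha\otimes\beta$, viewing $K$ as a matrix.

We will use the following averaging fact. For each pair of profiles, choose an affine function $x(g)$ whose coefficients have uniformly bounded absolute sum. Put $\Phi_{\alpha\beta}(g)=F(x(g),Y(g))$ with $F$ moderate. Since $\mathbb Ee^{uG_{st}}=(1-u^2/d)^{-d/2}$, Jensen's inequality bounds each moment of $\Phi_{\alpha\beta}(G^{ww'})$ for large $d$, uniformly in the profiles. The central limit theorem gives $G^{ww'}\Rightarrow g$, and disjoint pairs of words are independent. A variance bound of $O(1/N)$ therefore yields
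$$\sum_{w\ne w'}\mu_w\mu_{w'}\Phi_{\alpha_w\alpha_{w'}}(G^{ww'})\to\mathbb E\,\Phi_{\alpha\beta}(g).\tag{6}$$

**Lemma 2.** *Suppose also that $\mathbb E\Phi_{\alpha\beta}(g)=0$ and $\mathbb E[g\Phi_{\alpha\beta}(g)]=0$ for all $\alpha,\beta$. Let $R$ have entries $\Phi_{\alpha_w\alpha_{w'}}(G^{ww'})$ and zero diagonal. Then*
$$\sup\{\langle R,Z\rangle:\operatorname{rank}Z\le D,\ \|Z\|_2\le1\}\to0.$$

*Proof.* The entries involving a word with more than $m$ senses contribute $O(\nu(k>m)^{1/2})$ to $\mathbb E\|R\|_2^2$. So we may fix $m$ and set these entries to zero.

Take distinct words $1,2,3$. Condition on words $1,3$ and on the profile of word $2$. Then $(G^{12},G^{32})$ is Gaussian with covariance $\Gamma\otimes I$, where $d\Gamma$ is the Gram matrix of the senses of words $1$ and $3$. Let $T(\Gamma)$ be the conditional mean of $R_{12}R_{32}$.

The derivative of a Gaussian expectation, as the covariance moves in direction $\Delta$, is obtained by applying $\frac12\sum\Delta_{ij}\partial_i\partial_j$ to the integrand. At $\Gamma=I$ the two factors are independent, and each has mean zero and a gradient of mean zero. So $T$ and its first derivative vanish at $I$. Taylor's theorem gives
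$$|T(\Gamma)|\le C_m\|\Gamma-I\|^2e^{C_m\operatorname{tr}\Gamma}.$$
For four distinct words it follows that $\mathbb E[R_{12}R_{32}R_{34}R_{14}]\le\mathbb ET^2=O(d^{-2})$.

Let $\tilde R_{ww'}=\sqrt{\mu_w\mu_{w'}}R_{ww'}$. In the expansion of $\operatorname{tr}(\tilde R\tilde R^\top)^2$, the nonzero terms with a repeated word have total weight at most $2/N$. Thus the fourth powers of the singular values of $\tilde R$ have expected sum $O(d^{-2}+N^{-1})$. By Hölder's inequality for singular values, the supremum is $O\big((D/d^2+D/N)^{1/4}\big)$. ∎

**Theorem 1.** *For any $\nu$, every near-optimal embedding satisfies $\|X-X^*\|_1\to0$, where $X^*$ has zero diagonal and*
$$X^*_{ww'}=b(\alpha_w,\alpha_{w'})+\frac1{\sqrt d}\sum_{s,t}K_{st}(\alpha_w,\alpha_{w'})\,\langle v_{w,s},v_{w',t}\rangle.$$
*The optimal loss is $\mathcal L(X^*)+o(1)$.*

*Proof.* By (6), $\mathcal L(X^*)$ tends to a constant $\mathcal L^*$. We first show that this value is achievable.

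Partition the profiles of length at most $m$ into finitely many small cells. In the formula for $X^*$, now used on the diagonal too, replace each profile by a representative of its cell. Give the remaining words score zero. The resulting matrix has rank at most $md+1$ times the number of cells, which is eventually below $D$. Its norm is at most $B_0+o(1)$, as the diagonal contributes $O(d/N)$ to the squared norm. By (6), Lemma 1 and bounded convergence, its limiting loss tends to $\mathcal L^*$ as $m$ grows and the cells shrink.

Now take any $X$ of rank at most $D$ with $\|X\|_2\le B$. Put $R_{ww'}=\rho(X^*_{ww'},Y_{ww'})$ off the diagonal. Then
$$\mathcal L(X)=\mathcal L(X^*)+\langle R,X\rangle-\langle R,X^*\rangle+\sum_{w\ne w'}\mu_w\mu_{w'}\Delta_{ww'},$$
where $\Delta_{ww'}\ge0$ is the gap between $\ell(\cdot,Y_{ww'})$ and its tangent at $X^*_{ww'}$. By (4), Lemma 2 gives $\langle R,X\rangle\to0$, and (6) gives $\langle R,X^*\rangle\to0$. So the optimal loss tends to $\mathcal L^*$, and for near-optimal $X$ the last sum tends to zero.

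If $|X^*_{ww'}|,|\log Y_{ww'}|\le T$ and $|X_{ww'}-X^*_{ww'}|\ge\varepsilon$, strict convexity gives $\Delta_{ww'}\ge c(\varepsilon,T)>0$. The pairs violating the first condition have small weight when $T$ is large. Hence $X-X^*\to0$ in measure. Since $\|X-X^*\|_2=O(1)$, convergence also holds in $\|\cdot\|_1$. ∎

**Note: Interpretation.** Expanding $K$ in eigenfunctions $\psi^1,\psi^2,\dots$ shows that the scores are those of an embedding with blocks $\sum_s\psi^j_s(\alpha_w)v_{w,s}$. Each block is a different superposition of the same senses. This is a tensor product representation (Smolensky, 1990) in which the role of a sense is set by the sense frequencies. The senses can be recovered if there are enough different blocks.

**Note: The full softmax can lose the senses.** The choice $\rho=e^x-y$ gives skip-gram with a full softmax, once a bias for each word is optimized out. Equations (4) then give $K=\sigma\pi$ and $b=-\sigma^2|\pi|^2/2$, so $K(\alpha,\beta)=\sigma\alpha\beta^\top$. There is just one block, the average in (1). Thus an embedding that stores only this average and $|\alpha_w|^2$ is near-optimal throughout the range (3). Given this embedding and all profiles, $v_{w,s}$ still has covariance $(1-\alpha_{w,s}^2/|\alpha_w|^2)I$. No decoder of any kind recovers the senses of polysemous words from it.

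## 3 Justification for Separation Assertion

Let $\mathcal H$ be the Hilbert space of functions $\psi$ that assign to each profile a vector of the same length, with $\|\psi\|^2=\mathbb E_{\alpha\sim\nu}|\psi(\alpha)|^2<\infty$. Define
$$(\mathcal K\psi)(\alpha)=\mathbb E_{\beta\sim\nu}\,K(\alpha,\beta)\psi(\beta).$$
This operator is bounded by Lemma 1, and self-adjoint because $K(\beta,\alpha)=K(\alpha,\beta)^\top$. To prove it injective, we expand $K$ in the power sums $P_r(\pi)=\sum_i\pi_i^r$. These are useful because $P_r(\alpha\otimes\beta)=P_r(\alpha)P_r(\beta)$.

### 3.1 Expansion in Power Sums

Let $\chi_r$ be the $r$-th cumulant of $L_1$, and put $q=e^{\sigma^2}$. The moment $\mathbb EL_1^r=q^{\binom r2}$ is the sum of $(q-1)^{\#\text{edges}}$ over graphs on $r$ labeled vertices. So $\chi_r$ is the same sum over connected graphs. A random graph with edge probability $1-1/q$ is connected with probability tending to one. Hence, for some $c>0$,
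$$c\,q^{\binom r2}\le\chi_r\le q^{\binom r2}.\tag{7}$$

Tilting $g_i$ by $e^{aK_ig_i}$ multiplies $L_i$ by $e^{\sigma aK_i}$. So, as formal series in $a,u$, we have $\mathbb Ee^{ax+u(Y-1)}=e^{\Lambda(a,u)}$ with
$$\Lambda(a,u)=ab+\sum_i\Big(\frac{a^2K_i^2}2-u\pi_i+\sum_{r\ge1}\frac{\chi_r(u\pi_i)^r}{r!}e^{r\sigma aK_i}\Big).\tag{8}$$
Differentiating in $K_i$ and comparing coefficients gives, for polynomials $F$,
$$\mathbb E[g_iF(x,Y)]=K_i\,\mathbb E\,\partial_xF+\sigma\sum_{r\ge1}\frac{\chi_r\pi_i^r}{(r-1)!}\,\mathbb E\,\partial_y^rF(x+r\sigma K_i,Y).\tag{9}$$

Now regard $z,P_2,P_3,\dots$ as formal variables, where $z$ has weight $1$ and $P_r$ has weight $r-1$. Let $b$ be a series in the $P_r$ with no constant term, and let $H$ be a series in all the variables that is divisible by $z$. In (8), replace $\pi_i$ by $z$ and $K_i$ by $H$, and read $\sum_i$ as the substitution $z^r\mapsto P_r$. For smooth $F$ put
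$$\mathcal EF=\big[e^{\Lambda(\partial_x,\partial_y)}F\big](0,1).$$
Each weight involves finitely many derivatives of $F$. The formal version of (4) is
$$\mathcal E\rho=0,\qquad H\,\mathcal E\partial_x\rho+\sigma\sum_{r\ge1}\frac{\chi_rz^r}{(r-1)!}\,\mathcal E\big[\partial_y^r\rho(x+r\sigma H,y)\big]=0.\tag{10}$$
Since $\rho(0,1)=0$ and $\partial_x\rho(0,1)=-\partial_y\rho(0,1)>0$, these equations determine $b$ and $H=\sigma z+\cdots$ one weight at a time. Let $H_{\le J}$ be the part of weight at most $J$.

**Lemma 3.** *For each $J\ge1$, uniformly in $\pi$ and its length,*
$$K_i(\pi)=H_{\le J}\big(\pi_i,P_2(\pi),P_3(\pi),\dots\big)+O(\pi_i\eta^J),\qquad\eta=\max_l\pi_l.$$

*Proof.* By Lemma 1 we may assume that $\eta$ is small and write $K_i=\pi_i\tau_i$ with $\tau_i$ bounded. Both $Y-1$ and $x-b$ are $O(\sqrt\eta)$ in every $L^p$ with $p<\infty$, by the Marcinkiewicz–Zygmund inequality. Then (4) gives $\rho(b,1)=O(\sqrt\eta)$, so $b=O(\sqrt\eta)$.

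Replace $\rho$ in (4) by its Taylor polynomial of degree $2J$ at $(0,1)$. The errors are $O(\eta^J)$ and, by (5), $O(\pi_i\eta^J)$. By (8) and (9), the equations become
$$b=U(b,\tau)+O(\eta^J),\qquad\tau_i=\sigma+U_i(b,\tau)+O(\eta^J).$$
Here $U$ and $U_i$ are fixed polynomials in $b$ and in sums $\sum_l\pi_l^r\tau_l^j$ with $r\ge2$, and $U_i$ also involves $\pi_i,\tau_i$. Every monomial of $U$ contains $b^2$ or such a sum. Every monomial of $U_i$ contains $b$, $\pi_i$ or such a sum.

The formal solution, truncated at weight $J$, satisfies the same approximate equations. The differences between the two solutions therefore obey
$$|\Delta b|\le C\sqrt\eta\,(|\Delta b|+\|\Delta\tau\|_\infty)+C\eta^J,$$
$$\|\Delta\tau\|_\infty\le C|\Delta b|+C\sqrt\eta\,\|\Delta\tau\|_\infty+C\eta^J.$$
For small $\eta$ this gives $\|\Delta\tau\|_\infty=O(\eta^J)$. ∎

### 3.2 Nonvanishing of the Coefficients

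For the full softmax, $H=\sigma z$. The next lemma is where word2vec and GloVe differ from it. Call a set of integers *thick* if the reciprocals of its elements $r\ge2$ have infinite sum.

**Lemma 4.** *For word2vec and for GloVe there is a thick set $\mathcal R\subset\{2,3,\dots\}$ with the following property. For all $n\ge1$ and $r_1,\dots,r_n\in\mathcal R$, the coefficient of $z^jP_{r_1}\cdots P_{r_n}$ in $H$ is nonzero for a thick set of $j$.*

*Proof for GloVe.* Take $\mathcal R=\{2,3,\dots\}$. Fix $\Pi=P_{r_1}\cdots P_{r_n}$ and put $R=\sum r_i$. Discard monomials in the $P_r$ of higher weight than $\Pi$. This leaves a finite-dimensional algebra, which we give a submultiplicative norm. Now $\mathcal E$ is a differential operator of finite order.

Since $\rho$ is affine in $x$, (10) reads $H(z)Q(z)+A(z)=0$. The coefficients are $A_0=0$, the invertible element $Q_0=\mathcal Ey^\gamma$, and, for $j\ge1$,
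$$A_j=\frac{\sigma\chi_j}{(j-1)!}\mathcal E\partial_y^j\rho,\qquad Q_j=\frac{\sigma^2j\chi_j}{(j-1)!}\mathcal E\partial_y^jy^\gamma.$$
Both have norm $O(j^Cq^{\binom j2})$. The coefficients $H_j$ of $z^j$ satisfy
$$H_jQ_0=-A_j-\sum_{0<i<j}H_iQ_{j-i}.$$
For $0<i<j$ we have $\binom i2+\binom{j-i}2\le\binom j2-(j-1)$. Induction therefore gives $\|H_j\|=O(j^Cq^{\binom j2})$, and then
$$H_j=-Q_0^{-1}A_j+o\big(q^{\binom j2}\big).\tag{11}$$

Consider a term of $\Lambda$ containing $u^r$. Since $z$ divides $H$, the indices of its factors $P_i$ sum to at least $r$. Equality holds only for the terms $\chi_rP_ru^r/r!$ with $r\ge2$. So the coefficient of $\Pi$ in $Q_0^{-1}\mathcal E$ is a positive multiple of $\partial_y^R$, plus terms of lower order in $\partial_y$.

Write $(\gamma)_m$ for the falling factorial. Then $\partial_x\partial_y^m\rho(0,1)=(\gamma)_m$, and $t_m:=|\partial_y^m\rho(0,1)|$ equals $|\partial_\gamma(\gamma)_m|$. For $0<\gamma<1$ we have $t_m\sim|(\gamma)_m|\log m$. For $\gamma\in\{0,1\}$ and $m\ge2$, we have $(\gamma)_m=0$ and $t_m=(m-1-\gamma)!$. In all cases, for large $m$,
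$$t_m/t_{m-1}\to\infty,\qquad(\gamma)_m=O(t_m),\qquad t_m\ge c\,(m-2)!.$$
So the term $\partial_y^R$ dominates when the operator is applied to $\partial_y^j\rho$. By (7), the coefficient of $\Pi$ in $Q_0^{-1}A_j$ has absolute value at least $c'q^{\binom j2}$ for large $j$. By (11), its coefficient in $H_j$ is nonzero for all large $j$. ∎

*Proof for word2vec.* Put $h=\sigma H$ and $\lambda=\mathcal E\partial_x\rho$, and let $\zeta$ be the formal version of $\sum_iK_i^2$. Since $\partial_y\rho=-\omega(x)$, the second equation in (10) becomes
$$z=Z(h;\theta):=\frac{\lambda h}{\sigma^2\,(e^{b\partial+\zeta\partial^2/2}\omega)(h)},\qquad\theta=(b,\zeta,\lambda).$$
Thus $h$ depends on the $P_r$ only through $\theta$. When all $P_r$ vanish, $\theta$ equals $\theta_0=(0,0,\omega(0))$, and $Z$ is the entire function
$$Z_0(h)=\frac{h(\kappa+e^h)}{\sigma^2(\kappa+1)}.$$
We treat $Z$ as a formal series in $\theta-\theta_0$. Its coefficients are meromorphic in $h$, with poles only where $e^h=-\kappa$. Let $h_0(z)$ be the inverse of $Z_0$ near zero. It continues analytically along $[0,\infty)$, since $Z_0$ maps this ray onto itself with positive derivative.

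*Step 1: poles give thick support.* Let $\varphi$ be meromorphic on $\mathbb C$, with a pole somewhere but none on $[0,\infty)$. We claim that the Taylor series of $\varphi(h_0(z))$ has thick support.

Otherwise it is a polynomial, or its exponents $j_1<j_2<\cdots$ satisfy $j_k/k\to\infty$. Fabry's gap theorem says that a series with such exponents cannot be continued through any point of its circle of convergence (Remmert, 1998). Ours continues along $[0,\infty)$, so it defines an entire function $U$. But then $\varphi=U\circ Z_0$ has no pole.

*Step 2: the set $\mathcal R$.* For a series $f$ in the $P_r$, put $\dot f(z)=\sum_rz^r\partial_{P_r}f|_{P=0}$. Then $\dot\zeta=h_0^2/\sigma^2$. For $F=F_0(x)+(y-1)F_1(x)$, equation (8) gives
$$(\mathcal EF)^{\displaystyle\cdot}=F_0'(0)\,\dot b+\tfrac12F_0''(0)\,\dot\zeta+z\big(F_1(h_0)-F_1(0)\big).$$
Take $F=\rho$. Since $\mathcal E\rho=0$, $z=Z_0(h_0)$ and $z\omega(h_0)=\omega(0)h_0/\sigma^2$, we find that $\dot b$ is an entire function of $h_0$. Taking $F=\partial_x\rho$ shows that $\dot\lambda$ is an entire function of $h_0$ plus
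$$-z\omega'(h_0)=\frac{\omega(0)}{\sigma^2}\,\frac{h_0e^{h_0}}{\kappa+e^{h_0}},$$
which has poles.

By Picard's theorem, $(1+h)e^h=-\kappa$ has infinitely many complex solutions. Choose one, $h_*\ne-2$. Then $Z_0'(h_*)=0$ and $Z_0''(h_*)\ne0$. Also $h_*\ne0$, so $\kappa+e^{h_*}=-h_*e^{h_*}\ne0$.

Let $\mathbf n=\nabla_\theta Z(h_*;\theta_0)$. Its $\lambda$-component is $Z_0(h_*)/\omega(0)\ne0$. So $\mathbf n\cdot\dot\theta$ has a pole as a function of $h_0$. By Step 1, the set
$$\mathcal R=\{r\ge2:\ \mathbf n\cdot\partial_{P_r}\theta|_{P=0}\ne0\}$$
is thick.

*Step 3: higher derivatives.* Differentiation in a direction $a$ of $\theta$, at fixed $z$, is the operator $\partial_a-(\partial_aZ/\partial_hZ)\,\partial_h$. By induction, the derivative of $h$ in directions $a_1,\dots,a_n$ is $W/(\partial_hZ)^{2n-1}$, where $W$ is a polynomial in derivatives of $Z$ and
$$W\equiv-(2n-3)!!\,(\partial_h^2Z)^{n-1}\prod_i\partial_{a_i}Z\pmod{\partial_hZ}.$$
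At $\theta_0$ this derivative has a pole of order at most $2n-1$ at $h_*$. The order is exactly $2n-1$ if every $\mathbf n\cdot a_i$ is nonzero.

By the chain rule, $\partial_{P_{r_1}}\cdots\partial_{P_{r_n}}h|_{P=0}$ is this derivative with $a_i=\partial_{P_{r_i}}\theta|_{P=0}$, plus derivatives of lower order. If all $r_i\in\mathcal R$, the pole of order $2n-1$ cannot cancel. Step 1 completes the proof. ∎

### 3.3 Proof of Separation Assertion

**Theorem 2.** *If $\nu$ is rich, then $\mathcal K$ is injective for word2vec and for GloVe, for all $\sigma>0$, $\kappa>0$ and $\gamma\in[0,1]$.*

*Proof.* Suppose $\mathcal K\psi=0$. Then $\mathbb E_\alpha\sum_s\psi_s(\alpha)K_{st}(\alpha,\beta)=0$ for almost every $\beta$ and all $t$. By richness, continuity and symmetry under reordering, this holds for every probability vector $\beta$. Define
$$\hat\psi(j,r_1,\dots,r_n)=\mathbb E_\alpha\Big[\sum_s\psi_s(\alpha)\,\alpha_s^j\prod_iP_{r_i}(\alpha)\Big].$$
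Multiply the coefficient of each $z^j\prod P_{r_i}$ in $H_{\le J}$ by $\hat\psi(j,r_1,\dots,r_n)$, and call the resulting polynomial $S$. Lemma 3 gives
$$S(\beta_1,P_2(\beta),\dots,P_J(\beta))=O\big((\max_t\beta_t)^{J+1}\big).$$

Split every entry of $\beta$ into $m$ equal parts. This multiplies a monomial of weight $i$ by $m^{-i}$. The left side becomes a polynomial of degree at most $J$ in $1/m$ that is $O(m^{-J-1})$. So it is zero, also for $m=1$. For long enough $\beta$, the functions $\beta_1,P_2,\dots,P_J$ are algebraically independent on the simplex, by the Vandermonde form of their Jacobian. So $S=0$. Thus $\hat\psi$ vanishes wherever the corresponding coefficient of $H$ is nonzero.

The formula for $\hat\psi$ defines a bounded continuous function on $\operatorname{Re}j,\operatorname{Re}r_i\ge1$, holomorphic in the interior. By the Blaschke condition, a bounded holomorphic function on $\operatorname{Re}r>1$ that vanishes on a thick set is zero (Rudin, 1987, Chapter 15). Using Lemma 4, apply this first to $j$ and then to each $r_i$ in turn. We obtain $\hat\psi\equiv0$ for all $n\ge1$. Setting $r_1=1$ covers $n=0$.

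For each integer $j\ge1$, the function $\sum_s\psi_s(\alpha)\alpha_s^j$ is therefore orthogonal to all polynomials in $P_2,P_3,\dots$. The power sums define an injective Borel map from profiles to $[0,1]^{\mathbb N}$. By Stone–Weierstrass, these polynomials are dense in $L^2(\nu)$. So $\sum_s\psi_s(\alpha)\alpha_s^j=0$ almost surely for all $j$. The $\alpha_s$ are distinct and positive, so $\psi=0$. ∎

**Theorem 3 (Main).** *Assume that $\nu$ is rich and that (3) holds. Take any near-optimal word2vec or GloVe embedding. For every $\psi\in\mathcal H$ there is a $d\times D$ matrix $M$ such that*
$$\frac1{\sqrt d}\sum_w\mu_w\Big|Me_w-\sum_s\psi_s(\alpha_w)\,v_{w,s}\Big|\to0.$$
*In particular, for each fixed $s$ there is one matrix $M_s$ with $|M_se_w-v_{w,s}|=o(\sqrt d)$ for all words outside a set of weight $o(1)$. Here $v_{w,s}$ is read as zero if $w$ has fewer than $s$ senses.*

Sense vectors have length about $\sqrt d$, so the relative error vanishes.

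*Proof.* An injective self-adjoint operator has dense range. Given $\varepsilon>0$, choose $\xi\in\mathcal H$ with $\|\mathcal K\xi-\psi\|\le\varepsilon$. We may take $\xi$ bounded and supported on profiles of length at most some $m$. Put
$$u_w=\sum_t\xi_t(\alpha_w)v_{w,t},\qquad M=\sqrt d\sum_{w'}\mu_{w'}u_{w'}f_{w'}^\top.$$
Then $Me_w=\sqrt d\sum_{w'}\mu_{w'}X_{ww'}u_{w'}$.

First replace $X$ by $X^*$. Given word $w$, the vectors $\sqrt d\,X^*_{ww'}u_{w'}$ for $w'\ne w$ are independent. Their mean is $\sum_s(\mathcal K\xi)_s(\alpha_w)v_{w,s}$, and their expected squared length is $O(d^2)$. The weighted sum thus differs from this mean by $O(d^2/N)=o(d)$ in mean square. The mean differs from the target by at most $\varepsilon^2d$ in mean square.

It remains to bound the effect of $X-X^*$, which may depend on all the sense vectors. We use Chevet's inequality (Gordon, 1985). For a standard Gaussian matrix $V$ with $d$ columns and a bounded set $\mathcal A$, it states that
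$$\mathbb E\sup_{a\in\mathcal A}|V^\top a|\le\sqrt d\,\sup_{a\in\mathcal A}|a|+\mathbb E\sup_{a\in\mathcal A}\langle a,g\rangle.$$
For $T>0$ put $\epsilon_T=(\mathbb E(|g_1|-T)_+^2)^{1/2}+\sqrt{d/N}$. Let $\mathcal A$ consist of the vectors $(\mu_w\delta_w)_w$ with $T\|\delta\|_1+\epsilon_T\|\delta\|_2\le1$, the norms being weighted by $\mu$. Using $|g_w|\le T+(|g_w|-T)_+$ and Cauchy–Schwarz, the right side is at most $2$. So for each $t\le m$ there is a random $\Xi_t$ with $\mathbb E\Xi_t\le2$ such that
$$\Big|\sum_w\mu_w\delta_wv_{w,t}\Big|\le\Xi_t\big(T\|\delta\|_1+\epsilon_T\|\delta\|_2\big)\quad\text{for all }\delta.$$

Apply this to each row of $X-X^*$, multiplied entrywise by $\xi_t(\alpha_{w'})$, and average over rows. The contribution to the normalized error is at most
$$\sup|\xi|\,\sum_{t\le m}\Xi_t\,\big(T\|X-X^*\|_1+\epsilon_T\|X-X^*\|_2\big).$$
By Theorem 1 this vanishes as $d\to\infty$ and then $T\to\infty$. Since $\varepsilon$ was arbitrary, the error of the best matrix $M$ tends to zero. For the last statement, take $\psi_t(\alpha)=\mathbf 1[t=s]$. ∎

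**Note: Relation to the Linearity Assertion.** Taking $\psi(\alpha)=\alpha$ shows that the average in (1) is a linear image of $e_w$. However, an embedding that depends only on these averages and the profiles cannot be near-optimal for word2vec or GloVe in the range (3), because it does not determine the senses.

**Note: The dimension.** The ratio $D/d$ may grow arbitrarily slowly, but it must grow. Stack the first $k$ senses of the words that have that many. The result is a Gaussian array with $kd$ comparable singular values, which cannot be approximated in rank $(k-1)d$.

**Note: Two senses per word.** The effect is visible without words of many senses. For word2vec, (5) shows that $K_i$ is proportional to $\pi_iS(K_i)$, where $S(t)=\mathbb E\omega(x+\sigma t)$ is strictly decreasing and log-concave. So rare senses receive more than their share of weight. Early versions of Arora et al. (2018) suggested such an effect for PMI, and it agrees with the probing experiments of Yaghoobzadeh et al. (2019).

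It also follows that $\log K_i$ is a strictly concave function of $\log\pi_i$. Suppose all words have the same profile $(\alpha_1,\alpha_2)$. Then $\pi_{12}^2=\pi_{11}\pi_{22}$ gives $K_{12}^2>K_{11}K_{22}$, so $\mathcal K$ is invertible. The proof of Theorem 1 now needs only one cell. Both senses are therefore recovered as soon as $2d+1\le D\ll\min(d^2,N)$.

## 4 Towards WSI: Finding the Maps Without Labels

The matrix in Theorem 3 was built from the true senses. We now show how to find it from the counts. Arora et al. (2018) induce a word vector by averaging the vectors of its contexts. We repeat that average with the weights raised to successive powers.

**Theorem 4.** *Fix $\sigma$, any $\nu$, $\psi\in\mathcal H$ and $\varepsilon>0$. There is a polynomial-time algorithm, depending on these, that takes $d,\mu,Y$ and returns vectors $\hat u_w$ with the following property. If $N\gg d$, then with probability tending to one,*
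$$\sum_w\mu_w\Big|O\hat u_w-\sum_s\psi_s(\alpha_w)v_{w,s}\Big|^2\le\varepsilon^2d$$
*for an orthogonal matrix $O$ that does not depend on $\psi$.*

*Proof.* Sums over words in products and norms are weighted by $\mu$, and $\|\cdot\|_2$ is the Frobenius norm. Let $V^{(r)}$ have rows $\sum_s\alpha_{w,s}^rv_{w,s}$. Given the profiles, these rows are independent Gaussians with covariance at most $I$. So $\|V^{(r)}\|_{op}\le1+o(1)$.

Put $m_j(\pi)=\mathbb EY^j$. For $j\ge2$ this is $\chi_jP_j$ plus a polynomial in $P_2,\dots,P_{j-1}$. By (9), the entrywise power $Y^{\circ j}$, with zero diagonal, splits as $C^{(j)}+A^{(j)}+R^{(j)}$, where $C^{(j)}_{ww'}=m_j(\alpha_w\otimes\alpha_{w'})$ and
$$A^{(j)}_{ww'}=\frac\sigma{\sqrt d}\sum_{r=1}^jr\binom jr\chi_r\,m_{j-r}(\alpha_w\otimes\alpha_{w'})\,\langle V^{(r)}_w,V^{(r)}_{w'}\rangle.$$
Lemma 2 applies to $R^{(j)}$ with rank $2d$, apart from a diagonal of norm $o(1)$. Each $m_i(\alpha\otimes\beta)$ is a finite sum of products of a bounded function of $\alpha$ and one of $\beta$. Hence $\|A^{(j)}\|_{op}=O(d^{-1/2})$.

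*Power sums.* The row averages of $Y^{\circ j}$ converge in $\mu$-mean square to $\mathbb E_\beta m_j(\alpha_w\otimes\beta)$. This is a known positive multiple of $P_j(\alpha_w)$ plus a known polynomial in lower power sums. Solve successively, clipping to $[0,1]$. This gives consistent estimates of the $P_j(\alpha_w)$, and so matrices with $\|\hat C^{(j)}-C^{(j)}\|_2\to0$.

*Averages.* Let $\hat A=\sigma\hat V\hat V^\top/\sqrt d$ be the best positive semidefinite approximation of rank at most $d$ to $Y-C^{(1)}$, where $C^{(1)}$ is the all-ones matrix. Optimality gives
$$\|\hat A-A^{(1)}\|_2^2\le2\langle R^{(1)},\hat A-A^{(1)}\rangle,$$
so $\|\hat A-A^{(1)}\|_2\to0$ by Lemma 2. For positive semidefinite $S,T$, Powers and Størmer (1970) proved $\|S^{1/2}-T^{1/2}\|_2^2\le\|S-T\|_{tr}$. This yields
$$\min_O\|\hat VO-V^{(1)}\|_2^2\le\|\hat V\hat V^\top-V^{(1)}V^{(1)\top}\|_{tr}=o(d).$$
Choose coordinates in which the optimal $O$ is the identity. Clip the singular values of $\hat V$ at $2$. This is a projection onto a convex set containing $V^{(1)}$, so it does not increase the error.

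*Other superpositions.* Compute $\sqrt d\,(Y^{\circ j}-\hat C^{(j)})\hat V$. The preceding bounds show that it is within $o(\sqrt d)$ of $\sqrt d\,A^{(j)}V^{(1)}$. By the mean and variance calculation in Theorem 3, it is then within $o(\sqrt d)$ of the array with rows
$$\sigma\sum_{r=1}^jr\binom jr\chi_r\,\mathbb E_\beta\big[m_{j-r}(\alpha_w\otimes\beta)P_{r+1}(\beta)\big]\,V^{(r)}_w.$$
The coefficients are known polynomials in the power sums of $\alpha_w$, and the one for $r=j$ is a positive constant. Solving this triangular system recovers each fixed $V^{(j)}$ with error $o(\sqrt d)$.

*Output.* The end of the proof of Theorem 2 shows that the functions $\alpha_s^j\prod_iP_{r_i}(\alpha)$ span a dense subspace of $\mathcal H$, for any $\nu$. Fix a finite combination within $\varepsilon/2$ of $\psi$. Return the same combination of the estimated $V^{(j)}_w\prod_iP_{r_i}(\alpha_w)$. By the law of large numbers its error is at most $(\varepsilon/2+o(1))\sqrt d$. ∎

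Given an embedding as in Theorem 3, now minimize the convex function $\sum_w\mu_w|Me_w-\hat u_w|$ over $M$. By the triangle inequality, the minimizer achieves normalized error at most $2\varepsilon+o(1)$ in Theorem 3, up to the rotation $O$.

**Relationship to Sparse Coding.** Sparse coding identifies a sense because it recurs in many words. In our model no sense recurs, and what distinguishes the senses of a word is that their frequencies differ. Distinct frequencies are needed for Theorem 3. Two equally frequent senses have equal rows in $K$, so they enter $X^*$ only through their sum.

## 5 Conclusions

In a log-linear model with a polysemous vocabulary, every near-optimal word2vec or GloVe embedding contains the individual sense vectors of almost every word. One linear map per frequency rank extracts them, and these maps can be computed without labels. Meaning conflation therefore depends on the objective and the dimension. With the same number of coordinates, the full softmax is optimized by vectors that keep only the average of the sense vectors.

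The results are asymptotic, and no experiments are reported. They assume Gaussian senses, exact counts and bounded mean square scores, and they do not show that stochastic gradient descent reaches a near-optimum. The proof of Theorem 2 uses context words with many senses, and it gives no explicit bound on the ratio $D/d$ needed for a given accuracy. Such a bound would be useful, since rare senses are hard to detect at the dimensions used in practice (Yaghoobzadeh et al., 2019).
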